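# A SHORT PROOF OF A CORRECTED STRONG CONVERGENCE THEOREM FOR A SELF-ADAPTIVE SUBGRADIENT EXTRAGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of strong convergence for Ogbuisi's self-adaptive subgradient extragradient algorithm in 2-uniformly convex, uniformly smooth Banach spaces. The algorithm seeks a solution of a monotone variational inequality that is fixed by countably many relatively nonexpansive mappings, assuming that one exists. The published theorem is false as printed, as two examples on the real line show. We prove it with two corrections: the Lipschitz estimate is assumed also when one of the two points is outside the feasible set, and the weight of the anchor is assumed to be asymptotically negligible compared with the weight of each mapping. No other hypothesis is strengthened. The proof rests on the three-point identity for the Lyapunov functional. It needs no preliminary boundedness argument, no division into cases and no auxiliary lemma on real sequences.

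Key words and phrases: Variational inequality; Relatively nonexpansive mapping; Halpern iteration; Subgradient extragradient method; Three-point identity.

2020 *Mathematics Subject Classification.* 47H05, 47H09, 47J20, 47J25.

## 1. INTRODUCTION

Let $E$ be a real Banach space with dual $E^*$. One calls $E$ *2-uniformly convex* if there is $c>0$ such that $1-\|(x+y)/2\|\ge c\|x-y\|^2$ for all unit vectors $x,y$. One calls it *uniformly smooth* if $(\|x+ty\|-\|x\|)/t$ converges as $t\to0$, uniformly over unit vectors $x,y$. We assume both properties throughout. Examples are Hilbert spaces and $L_p$ for $1<p\le2$.

Such a space is reflexive, and each $x\in E$ determines a unique $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The *duality mapping* $J:E\to E^*$ is a bijection and is uniformly continuous on bounded sets [18].

Given a nonempty closed convex set $C\subset E$ and a mapping $A:E\to E^*$, the variational inequality problem asks for a point of

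$$VI(C,A)=\{u\in C:\langle w-u,Au\rangle\ge0\ \text{ for all }w\in C\}. \tag{1.1}$$

We say that $A$ is *monotone on $C$* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$.

Korpelevich's extragradient method [7] for this problem projects twice onto $C$ at each step. Censor, Gibali and Reich [5] showed that a half-space will do for the second projection. Kraikaew and Saejung [8] obtained strong convergence by adding an anchor in the manner of Halpern [6]. Liu [9] carried the anchored method to Banach spaces and included a relatively nonexpansive mapping. Step sizes that do not use the Lipschitz constant of $A$ were studied in Hilbert spaces by Yang and Liu [24] and Thong and Hieu [20], and in Banach spaces by Ma [10].

Ogbuisi [16] treated a sequence $T_1,T_2,\dots$ of relatively nonexpansive mappings. His method, Algorithm 3.1 below, takes an adaptive subgradient extragradient step from $x_n$ to $z_n$ and then sets

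$$Jx_{n+1}=\alpha_nJv+\beta_nJz_n+\sum_{j=1}^\infty\gamma_{n,j}JT_jz_n, \tag{1.2}$$

where the weights are positive and have sum one. Theorem 3.4 of [16] asserts that $x_n$ converges strongly to the generalized projection of $v$ onto the set of common solutions. It assumes that this set is nonempty, that $A$ is monotone and Lipschitz on $C$, and that

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad 0<a\le\beta_n,\ \sum_j\gamma_{n,j}<b<1. \tag{1.3}$$

That statement cannot be proved as printed, for two reasons.

1. Condition (1.3) allows an individual mapping to receive too little weight (Example 3.5). We assume $\alpha_n/\gamma_{n,j}\to0$ for each $j$. This is weaker than the customary condition $\liminf_n\gamma_{n,j}>0$.
2. The step size rule evaluates $A$ at $x_n$, which need not lie in $C$ (Example 3.6). We assume the Lipschitz estimate for pairs in $E\times C$. This is weaker than Lipschitz continuity on $E$, which was probably intended.

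The argument of [16] first proves boundedness. It then derives one recursion from an inequality of Alber [1] and another from Xu's convexity inequality [22], and it concludes in two cases using the sequence lemmas of Xu [23] and Maingé [11]. The closest general result is that of Aoyama, Kimura and Kohsaka [2], which contains a theorem of Nilsrakoo and Saejung [15] for one mapping. Its proof follows a similar plan, and its hypotheses would still have to be verified for (1.2). The analysis of a nonmonotone error sequence can also be placed in a separate lemma, as in Saejung and Yotkaew [17] or, in $\mathbb R^n$, Barros et al. [4].

Our purpose is to remove these steps. We apply an exact identity to the whole average (1.2), anchor included. This gives the single inequality (3.5), which contains every residual as well as the distance from $x_{n+1}$ to the anchor. If the desired recursion failed infinitely often, (3.5) would produce a common solution closer to the anchor than the closest one.

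The ingredients are known. The identity is the bias–variance decomposition for Bregman distances (cf. [3]), and Lemma 3.2 is the usual extragradient estimate [5, 9, 16]. Identifying a limit by its distance to the anchor is familiar from hybrid projection methods [12]. We recall the device of dividing a residual by $\alpha_n$ from work on split fixed point problems in Hilbert spaces, such as that of Wang and Xu [21]. Our contribution is their combination in (3.5) and (3.7), together with the correction of the hypotheses.

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence. The Lyapunov functional of Alber [1] is

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$

Expanding both sides verifies the three-point identity

$$\phi(u,w)=\phi(u,x)+\phi(x,w)+2\langle u-x,Jx-Jw\rangle. \tag{2.1}$$

We use 2-uniform convexity in its standard form [14, 22]: there is $c_1>0$ such that

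$$\phi(x,y)\ge c_1\|x-y\|^2\qquad(x,y\in E). \tag{2.2}$$

This is the constant $c_1$ of [16].

The function $\phi(\cdot,w)$ is continuous, strictly convex and coercive, and its derivative at $x$ is $2(Jx-Jw)$. It is therefore weakly lower semicontinuous and has a unique minimizer $\Pi_Dw$ on each nonempty closed convex set $D$. This point is the *generalized projection* of $w$, and its first-order optimality condition is

$$\langle u-\Pi_Dw,\ Jw-J\Pi_Dw\rangle\le0\qquad(u\in D). \tag{2.3}$$

**Lemma 2.1.** *Let $\{w_i\}$ be a bounded sequence in $E$, let $\lambda_i\ge0$ have sum one, and let $Jx=\sum_i\lambda_iJw_i$. Then, for every $u\in E$,*

$$\phi(u,x)+\sum_i\lambda_i\phi(x,w_i)=\sum_i\lambda_i\phi(u,w_i).$$

*Proof.* Put $w=w_i$ in (2.1), multiply by $\lambda_i$ and sum. All the series converge absolutely, and $\sum_i\lambda_i(Jx-Jw_i)=0$. ∎

**Definition 2.1.** ([12]) A mapping $T:E\to E$ with nonempty fixed point set $F(T)$ is *relatively nonexpansive* if

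(a) $\phi(u,Tx)\le\phi(u,x)$ for all $u\in F(T)$ and $x\in E$;

(b) $q\in F(T)$ whenever $u_n\rightharpoonup q$ and $u_n-Tu_n\to0$.

The next facts go back to Minty [13] and to Matsushita and Takahashi [12].

**Lemma 2.2.** *If $A$ is monotone and continuous on $C$, and $T$ is relatively nonexpansive, then*

$$VI(C,A)=\{u\in C:\langle w-u,Aw\rangle\ge0\ \text{ for all }w\in C\}, \tag{2.4}$$

*and both $VI(C,A)$ and $F(T)$ are closed and convex.*

*Proof.* Monotonicity gives the inclusion $\subset$ in (2.4). For the converse, replace $w$ by $u+t(w-u)$, divide by $t$ and let $t\downarrow0$. Also, $F(T)=\{u:\phi(u,Tx)-\phi(u,x)\le0\text{ for all }x\}$, where $\supset$ follows by taking $x=u$. In both descriptions the inequalities are continuous and affine in $u$. ∎

## 3. MAIN RESULTS

The standing assumptions are as follows.

- A1. $E$ is 2-uniformly convex and uniformly smooth, $c_1$ is as in (2.2), and $C\subset E$ is nonempty, closed and convex.
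- A2. $A:E\to E^*$ is monotone on $C$, and there is $L>0$ with $\|Ax-Ay\|\le L\|x-y\|$ for all $x\in E$, $y\in C$.
- A3. Each $T_j:E\to E$, $j\ge1$, is relatively nonexpansive.
- A4. The set $\Omega=VI(C,A)\cap\bigcap_{j\ge1}F(T_j)$ is nonempty.

By Lemma 2.2, $\Omega$ is closed and convex.

**Algorithm 3.1.** ([16]) **Initialization:** *Choose $x_0,v\in E$, $\tau_0>0$, $\mu\in(0,c_1)$, and weights $\alpha_n,\beta_n,\gamma_{n,j}\in(0,1)$ with $\alpha_n+\beta_n+\sum_j\gamma_{n,j}=1$.*

**Step 1.** *Set $y_n=\Pi_CJ^{-1}(Jx_n-\tau_nAx_n)$.*

**Step 2.** *Set $z_n=\Pi_{H_n}J^{-1}(Jx_n-\tau_nAy_n)$, where*

$$H_n=\{w\in E:\langle w-y_n,\ Jx_n-\tau_nAx_n-Jy_n\rangle\le0\}.$$

**Step 3.** *Define $x_{n+1}$ by (1.2), and set*

$$\tau_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \tau_n\right\}&\text{if }Ax_n\ne Ay_n,\\[2mm] \tau_n&\text{otherwise.}\end{cases} \tag{3.1}$$

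By (2.3), $C\subset H_n$. For $u\in\Omega$ we have $c_1\|u-T_jz_n\|^2\le\phi(u,z_n)$, so $\{T_jz_n\}_j$ is bounded for each $n$ and the series in (1.2) converges.

By A2 and (3.1), $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_0,\mu/L\}$. Hence it has a positive limit, and $\tau_n/\tau_{n+1}\to1$. With $\delta=(c_1-\mu)/2>0$, it follows that for all large $n$

$$\tau_n\|Ax_n-Ay_n\|\le\frac{\mu\tau_n}{\tau_{n+1}}\|x_n-y_n\|\le(c_1-\delta)\|x_n-y_n\|. \tag{3.2}$$

**Lemma 3.2.** *For $u\in\Omega$ and all large $n$,*

$$\phi(u,z_n)+\delta\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2\big)\le\phi(u,x_n). \tag{3.3}$$

*Proof.* We omit the index $n$. We have

$$\begin{aligned}
\langle u-z,\ Jx-\tau Ay-Jz\rangle&\le0&&\text{by (2.3), since }u\in H,\\
\langle z-y,\ Jx-\tau Ax-Jy\rangle&\le0&&\text{since }z\in H,\\
\langle u-y,\ \tau Ay\rangle&\le0&&\text{by (2.4), since }y\in C.
\end{aligned}$$

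Their sum is

$$\langle u-z,Jx-Jz\rangle+\langle z-y,Jx-Jy\rangle\le\tau\langle z-y,Ax-Ay\rangle. \tag{3.4}$$

Double (3.4). Apply (2.1) to each term on the left, and (3.2) with $2st\le s^2+t^2$ on the right. This gives

$$\phi(u,z)-\phi(u,x)+\phi(z,y)+\phi(y,x)\le(c_1-\delta)\big(\|z-y\|^2+\|x-y\|^2\big).$$

Now (2.2) yields (3.3). ∎

**Theorem 3.3.** *Assume A1–A4, and let the weights in Algorithm 3.1 satisfy*

(i) $\alpha_n\to0$;

(ii) $\sum_n\alpha_n=\infty$;

(iii) $\alpha_n/\beta_n\to0$;

(iv) $\alpha_n/\gamma_{n,j}\to0$ *for each fixed $j$.*

*Then $\{x_n\}$ converges strongly to $p=\Pi_\Omega v$.*

*Proof.* Write $a_n=\phi(p,x_n)$. Apply Lemma 2.1 to (1.2) with $u=p$. Since $\phi(p,T_jz_n)\le\phi(p,z_n)$, the right side of the identity is at most $\alpha_n\phi(p,v)+(1-\alpha_n)\phi(p,z_n)$. By (3.3), for all large $n$,

$$a_{n+1}+\alpha_n\phi(x_{n+1},v)+r_n\le(1-\alpha_n)a_n+\alpha_n\phi(p,v), \tag{3.5}$$

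where

$$r_n=(1-\alpha_n)\delta\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2\big)+\beta_n\phi(x_{n+1},z_n)+\sum_j\gamma_{n,j}\phi(x_{n+1},T_jz_n).$$

It suffices to show that, for each $\varepsilon>0$,

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\varepsilon\qquad\text{for all large }n. \tag{3.6}$$

Indeed, if (3.6) holds for $n\ge m$, then $a_{n+1}-\varepsilon\le(a_m-\varepsilon)\prod_{k=m}^n(1-\alpha_k)$, and the product tends to zero by (ii). As $\varepsilon$ is arbitrary, $a_n\to0$, and so $x_n\to p$ by (2.2).

Suppose that the inequality in (3.6) fails for infinitely many $n$. From now on $n$ runs through these indices only. For the large ones, (3.5) gives

$$\phi(x_{n+1},v)+\frac{r_n}{\alpha_n}\le\phi(p,v)-\varepsilon. \tag{3.7}$$

Both terms on the left are nonnegative, so both are bounded. By the bound on the first term and (2.2), we may pass to a subsequence with $x_{n+1}\rightharpoonup q$. Weak lower semicontinuity gives $\phi(q,v)\le\phi(p,v)-\varepsilon$. Since $p$ minimizes $\phi(\cdot,v)$ on $\Omega$, we reach a contradiction by showing that $q\in\Omega$.

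The bound on the second term, together with (i), (iii), (iv) and (2.2), shows that

$$x_n-y_n,\qquad y_n-z_n,\qquad x_{n+1}-z_n,\qquad x_{n+1}-T_jz_n\quad(j\text{ fixed})$$

all tend to zero. Thus $x_n$, $y_n$ and $z_n$ are bounded and converge weakly to $q$, and $z_n-T_jz_n\to0$. Hence $q\in F(T_j)$ for every $j$. Also $q\in C$, because $y_n\in C$.

Finally, let $w\in C$. Monotonicity and $w\in H_n$ give

$$\tau_n\langle w-y_n,Aw\rangle\ge\tau_n\langle w-y_n,Ay_n\rangle\ge\big\langle w-y_n,\ Jx_n-Jy_n-\tau_n(Ax_n-Ay_n)\big\rangle.$$

The right side tends to zero by (3.2) and the uniform continuity of $J$ on bounded sets. Since $\lim\tau_n>0$, we obtain $\langle w-q,Aw\rangle\ge0$. By (2.4), $q\in VI(C,A)$. So $q\in\Omega$, which is the required contradiction. ∎

**Remark 3.4.** Condition (1.3) implies (i)–(iii). Theorem 3.3 therefore contains [16, Theorem 3.4] with the two corrections described in the Introduction, and it does not need the constants $a$ and $b$. Each correction is used exactly once.

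(a) The Lipschitz estimate at points outside $C$ serves only to give $\lim\tau_n>0$. If $A$ is merely monotone and Lipschitz on $C$, the theorem still holds for every run with $\lim\tau_n>0$.

(b) Condition (iv) serves only to show that the weak cluster point $q$ is fixed by each $T_j$. Under A1–A4 and (i)–(iii) alone, the same proof shows that *$x_n\to p$ if and only if every weak subsequential limit of $\{x_n\}$ is a common fixed point.* If all the $T_j$ are the same mapping, their terms in $r_n$ combine, and $\sum_j\gamma_{n,j}\ge a>0$ can replace (iv).

The following examples show that neither correction can be omitted. Both satisfy every printed hypothesis of [16, Theorem 3.4], with $\beta_n$ and $\sum_j\gamma_{n,j}$ in $[1/4,1/2]$. In both, $E=\mathbb R$, $J$ is the identity and $c_1=1$.

**Example 3.5.** Let $C=\mathbb R$, $A=0$, $T_1=0$, and $T_j=I$ for $j\ge2$. Then A1–A4 hold and $\Omega=\{0\}$. Fix $K>0$, and take $v=1$ and

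$$\alpha_n=\frac1{n+4(K+1)},\quad\beta_n=\frac12,\quad\gamma_{n,1}=K\alpha_n,\quad\gamma_{n,j}=2^{1-j}\Big(\frac12-(K+1)\alpha_n\Big)\ \ (j\ge2).$$

Here $z_n=y_n=x_n$, so $x_{n+1}=\alpha_n+(1-(K+1)\alpha_n)x_n$. If $x_0=1/(K+1)$, the sequence is constant and does not converge to $0$.

Since $\alpha_n/\gamma_{n,1}=1/K$, condition (iv) cannot be replaced by a small positive bound on $\limsup_n\alpha_n/\gamma_{n,j}$. The step of [16] that fails here is the deduction of its formula (3.14) for each separate $j$.

**Example 3.6.** Let $C=[0,1]$ and $T_j=I$ for all $j$. Let $Ax=-2$ for $x<0$ and $Ax=-1$ for $x\ge0$. Then $A$ is monotone on $\mathbb R$ and constant on $C$, and $\Omega=\{1\}$. Take

$$v=-1,\quad x_0=-\frac13,\quad\mu=\frac14,\quad\tau_0=\frac18,\quad\alpha_n=\frac1{n+4},\quad\beta_n=\frac12,\quad\gamma_{n,j}=2^{-j}\Big(\frac12-\alpha_n\Big).$$

Conditions (i)–(iv) hold. We claim that

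$$x_n=-\frac1{n+3},\qquad\tau_n=\frac1{4(n+2)}.$$

This is true for $n=0$. If it holds for $n$, then $x_n+2\tau_n<0$, so $y_n=0$, $H_n=[0,\infty)$ and $z_n=0$. Hence $x_{n+1}=-\alpha_n$ and $\tau_{n+1}=|x_n|/4$, which proves the claim. Thus $x_n\to0\notin\Omega$. The step of [16] that fails here is the positive lower bound for $\tau_n$ in its Lemma 3.2.

## 4. APPLICATIONS

The three applications considered in [16] hold under the corrected hypotheses. In this section we assume A1 and (i)–(iv). Whichever of $A$ and $\{T_j\}$ is left unspecified is assumed to satisfy A2 or A3, respectively.

4.1. **Constrained Minimization Problem.** Let $f:E\to\mathbb R$ be convex and Fréchet differentiable, with $\nabla f$ Lipschitz on $E$. Then $A=\nabla f$ satisfies A2, and $VI(C,A)=\operatorname{argmin}_Cf$. If $\Omega=\operatorname{argmin}_Cf\cap\bigcap_jF(T_j)$ is nonempty, Theorem 3.3 gives $x_n\to\Pi_\Omega v$.

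4.2. **Convex Feasibility Problem.** Let $C_1,C_2,\dots$ be closed convex sets such that $\Omega=VI(C,A)\cap\bigcap_jC_j$ is nonempty. Take $T_j=\Pi_{C_j}$, so that $F(T_j)=C_j$. Property (a) of Definition 2.1 follows from (2.1) and (2.3), and (b) holds because $C_j$ is weakly closed. Hence $x_n\to\Pi_\Omega v$.

4.3. **Equilibrium Problem.** Let $f:C\times C\to\mathbb R$ be convex and lower semicontinuous in its second variable. Suppose that, for all $x,y,z\in C$,

$$f(x,x)=0,\qquad f(x,y)+f(y,x)\le0,\qquad\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y).$$

Assume that $EP(f)=\{u\in C:f(u,y)\ge0\text{ for all }y\in C\}$ is nonempty, and fix $r>0$. By [19, Lemma 2.8], each $x\in E$ determines a unique $Tx\in C$ such that $rf(Tx,y)+\langle y-Tx,JTx-Jx\rangle\ge0$ for all $y\in C$. By the same lemma, this resolvent satisfies $F(T)=EP(f)$ and

$$\langle Tx-Ty,\ (Jx-JTx)-(Jy-JTy)\rangle\ge0\qquad(x,y\in E).$$

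Taking $y\in F(T)$ and using (2.1) gives (a) of Definition 2.1. For (b), take $x=u_n$ and $y=q$. In the limit, $\langle q-Tq,Jq-JTq\rangle\le0$, which means $\phi(q,Tq)+\phi(Tq,q)\le0$. Thus $Tq=q$.

Now let $T_j$ be the resolvents of such bifunctions $f_j$. If $\Omega=VI(C,A)\cap\bigcap_jEP(f_j)$ is nonempty, then $x_n\to\Pi_\Omega v$.

## 5. CONCLUSION

The convergence theorem of [16] fails as printed. It holds once the Lipschitz estimate is assumed on $E\times C$ and $\alpha_n/\gamma_{n,j}\to0$ for each $j$. Its proof then reduces to the extragradient estimate and an average of the three-point identity. The resulting inequality (3.7) supplies boundedness, vanishing residuals and the comparison with $\Pi_\Omega v$ all at once, along the only indices where they are needed.
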